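# WEAK TANGENT CONES, CONVEXITY AND SMOOTH NORMS IN A SEPARABLE BANACH SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a separable Banach space, closed sets that are weakly pseudoconvex at all their points are convex exactly when every nonempty weak\* $G_\delta$ subset of the dual ball has a point of weak\*-to-Mackey continuity. The same condition characterizes the separable spaces in which weak tangent cones determine the star of every closed set, or yield optimality conditions for all Lipschitz objectives.

An equivalent weak Hadamard smooth norm is known to be sufficient. It is shown to be necessary in all separable spaces if and only if every uncountable coanalytic set contains a perfect set. Its necessity is therefore false under $V=L$, true if there is a measurable cardinal, and equiconsistent with an inaccessible cardinal.

## 1. Introduction

Let $A$ be a nonempty closed subset of a real Banach space $X$, and consider

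$$(P)\qquad \text{minimize } f(x)\quad\text{subject to } x\in A .$$

Borwein [2] showed that a Fréchet differentiable $f$ satisfies $f'(\bar x)\in P_\sigma(A,\bar x)^+$ at a solution, where $P_\sigma$ is the closed convex hull of the weak tangent cone. For pseudoconvex $f$ the condition is sufficient when $A$ is *weakly pseudoconvex* at $\bar x$, that is, when $A-\bar x\subset P_\sigma(A,\bar x)$. He noted that in a reflexive space the strong tangent cones determine the star of $A$, so that pseudoconvexity at every point forces convexity (see also [3], [6]). In $C[0,1]$, however, he found a closed nonconvex set that is weakly pseudoconvex everywhere. He ended by observing that his approach, unlike Clarke's, needs differentiable objectives, and by proposing a comparison of the two cones.

These matters all depend on whether weak tangent cones have enough nonzero normals. Borwein and Strojwas [8] treated reflexive spaces. The Borwein–Preiss principle [7] supplies normals whenever $X$ has a weak Hadamard smooth norm, as $L_1[0,1]$ does after renorming [5]. Jourani and Zakaryan [15], extending Treiman [22], compare bornological tangent cones with Clarke's cone on the assumption that a fuzzy sum rule holds. For *Fréchet* normals in a separable space, a smooth norm is also necessary: such a space has either a Fréchet smooth norm or a nowhere Fréchet differentiable one [11]. This settles the weak case when $X$ contains no copy of $\ell_1$ [4], [19]. We know of no earlier characterization covering all separable spaces.

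Theorem 1 gives such a characterization, for every topology of the dual pair. It uses no smooth norm and no axiom beyond ZFC. Theorem 2 proves the weak Hadamard form of the renorming dichotomy for separable spaces, assuming that uncountable coanalytic sets contain perfect sets. Theorem 3 shows that the assumption is indispensable. From any coanalytic set violating it we build a separable space that satisfies all the conditions of Theorem 1 and has no weak Hadamard smooth norm.

## 2. Preliminaries

Throughout, $X$ is a nonzero **separable** real Banach space with dual $X'$. The closed unit balls are $B$ and $B'$, and $B'$ carries the weak\* topology, in which it is compact and metrizable. We write $\sigma$ for the weak topology and $\tau$ for any locally convex topology of the dual pair $(X,X')$. Thus $\tau$-convergent sequences are bounded and weakly convergent. For a cone $K$, $K^+$ is the set of functionals that are nonnegative on $K$. We put $\mathbb N=\{1,2,\dots\}$.

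DEFINITION 1 [2]. For $a\in A$, the *$\tau$-tangent cone* $T_\tau(A,a)$ consists of those $h$ for which there are $t_k\to0^+$ and $h_k\to h\ (\tau)$ with $a+t_kh_k\in A$. Its closed convex hull is $P_\tau(A,a)$. The set $A$ is *$\tau$-pseudoconvex* if $A-a\subset P_\tau(A,a)$ for every $a\in A$.

The set $\operatorname{star}A$ consists of the points $q$ with $[q,a]\subset A$ for all $a\in A$. Clarke's cone $T_c(A,\bar x)$ consists of those $u$ with $d(x+tu,A)/t\to0$ as $x\to\bar x$ in $A$ and $t\to0^+$. We write $f^\circ$ and $\partial f$ for Clarke's directional derivative and generalized gradient [9]. For convex $f$ the latter is the usual subdifferential.

DEFINITION 2. Let $f(x)$ be finite. A functional $x'$ is a *$\tau$-subgradient* of $f$ at $x$ if

$$\liminf_k \frac{f(x+t_kh_k)-f(x)}{t_k}\ge x'(h)\quad\text{whenever } t_k\to0^+,\ h_k\to h\ (\tau).$$

If, for $\tau=\sigma$, these quotients always converge to $x'(h)$, then $f$ is *weak Hadamard differentiable* at $x$. By the Eberlein–Šmulian theorem this is differentiability uniformly on weakly compact sets of directions. A norm is *weak Hadamard smooth* if it has this property at each $x\ne0$.

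*Remark* 1. Suppose that $h_k\to h\ (\tau)$, that $c>0$, and that

$$\liminf_k f(x+th_k)\ge f(x)+ct\quad\text{for every } t>0. \tag{1}$$

Then some subsequence satisfies $f(x+h_{k_m}/m)\ge f(x)+c/(2m)$. Hence $h$ is $\tau$-tangent at $x$ to $\{f\ge f(x)\}$. If $h=0$, then $-f$ has no $\tau$-subgradient at $x$, and $f$ is not weak Hadamard differentiable there.

DEFINITION 3. A *field* on a metrizable space $Z$ is a norm bounded, weak\* continuous map $\phi:Z\to X'$. It is *$\tau$-steady* at $z$ if $\phi(z_k)(h_k)\to0$ whenever $z_k\to z$ and $h_k\to0\ (\tau)$. We say that $X$ has property $(M_\tau)$ if, for every nonempty $G_\delta$ subset $Z$ of $B'$, the inclusion $Z\to X'$ is $\tau$-steady at some point.

Again by the Eberlein–Šmulian theorem, $\sigma$-steadiness at $z$ is continuity at $z$ for the Mackey topology of uniform convergence on weakly compact sets. Continuity properties of this general kind are studied in [18].

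We use the following facts from [17].

- (D1) If $Z$ is Polish, $K$ is compact metrizable, and $H\subset Z\times K$ is closed with all sections $H_z$ nonempty, then $H$ has a Borel selection. It therefore has a continuous selection over a dense $G_\delta$ subset of $Z$.
- (D2) A Borel set with countable vertical sections in a product of Polish spaces is covered by countably many graphs of Borel maps.
- (D3) Uncountable analytic sets contain Cantor sets, and coanalytic sets have the Baire property.

PROPOSITION 1. (i) *If $Z_0$ is dense in $Z$ and the restriction of a field $\phi$ to $Z_0$ is $\tau$-steady at $z\in Z_0$, then so is $\phi$.*

(ii) *If $(M_\tau)$ holds, every field on a nonempty Polish space is $\tau$-steady somewhere. If it fails, there is a nowhere $\tau$-steady field $\phi:\mathbb N^{\mathbb N}\to B'$.*

*Proof.* (i) Given $z_k$ and $h_k$, replace $z_k$ by a point of $Z_0$ within $1/k$ of it, changing $\phi(z_k)(h_k)$ by less than $1/k$.

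(ii) A nonempty Polish space is a continuous open image of $\mathbb N^{\mathbb N}$, and convergent sequences lift through such a map at each point. So any nowhere steady field on a nonempty Polish space yields one, $\phi$, on $\mathbb N^{\mathbb N}$. After scaling, this gives the second assertion.

For the first, let $\iota$ embed $\mathbb N^{\mathbb N}$ in $[0,1]$ and choose $e\in X$, $e'\in X'$ with $e'(e)=1$. The field

$$z\mapsto\phi(z)+(\iota(z)-\phi(z)(e))e'$$

is nowhere steady. It is an embedding, since its value at $e$ is $\iota(z)$. A multiple of its range is then a Polish, hence $G_\delta$, subset of $B'$ violating $(M_\tau)$. $\square$

## 3. Normals without a smooth norm

The next result takes the place of the smooth variational principle. We consider at once all the convex functions that touch $A$, and apply $(M_\tau)$ to their subgradients.

PROPOSITION 2. *Suppose that $(M_\tau)$ holds. Let $A$ be closed, let $\bar x\in A$, and let $p$ be a continuous sublinear function with $p(x-\bar x)\ge0$ for all $x\in A$ near $\bar x$. For each $\varepsilon>0$ there are $a\in A$ and $x'\in P_\tau(A,a)^+$ with*

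$$\|a-\bar x\|<\varepsilon,\qquad x'\le p+\varepsilon\|\cdot\|.$$

*Proof.* Reducing $\varepsilon$, we may assume that $p(\cdot-\bar x)\ge0$ on $A_0=A\cap(\bar x+\varepsilon B)$. Put $L=\varepsilon+\sup_Bp$. Let $\mathcal G$ be the set of convex $L$-Lipschitz functions $g$ on $X$ with $|g(\bar x)|\le L\varepsilon$. Under pointwise convergence $\mathcal G$ is compact and metrizable, and $(x,g)\mapsto g(x)$ is continuous.

Let $Z$ consist of the triples $(a,g,r)$ in the Polish space

$$\{a\in A:\|a-\bar x\|<\varepsilon\}\times\mathcal G\times[0,\varepsilon)$$

for which $g\ge0$ on $A_0$, $g(a)=0$, and

$$g(x)-g(y)\le p(x-y)+r\|x-y\|\qquad(x,y\in X). \tag{2}$$

These conditions are closed, so $Z$ is Polish. It contains $(\bar x,p(\cdot-\bar x),0)$.

Put $\Phi(a,g,r)=\partial g(a)$. This map has nonempty values and closed graph in $Z\times LB'$. By (D1) it has a continuous selection $\phi$ on a dense $G_\delta$ set $Z_0$. By Proposition 1, $\phi$ is $\tau$-steady at some $z=(a,g,r)\in Z_0$. Set $x'=\phi(z)$. Then (2) gives $x'\le p+\varepsilon\|\cdot\|$, and it remains to show that $x'\ge0$ on $T_\tau(A,a)$.

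Suppose instead that $b_k=a+t_kh_k\in A_0$, where $t_k\to0^+$, $h_k\to h\ (\tau)$ and $x'(h)=-3\eta<0$. Define

$$g_k(x)=\min_{0\le t\le t_k}\,[\,g(x-th_k)-\eta t\,]. \tag{3}$$

Then $g_k$ is convex and satisfies (2). With $M=\eta+L\sup_k\|h_k\|$ we have $g-Mt_k\le g_k\le g$. Also $g_k(b_k)\le-\eta t_k<0$. Put $\delta_k=\sqrt{t_k}$. Ekeland's principle [12] gives $a_k\in A_0$ such that

$$g_k(a_k)+\delta_k\|a_k-b_k\|\le g_k(b_k),$$

and such that

$$\tilde g_k=g_k-g_k(a_k)+\delta_k\|\cdot-a_k\|$$

is nonnegative on $A_0$. Thus $-Mt_k\le g_k(a_k)<0$ and $\|a_k-b_k\|\le M\delta_k$. It follows that $z_k=(a_k,\tilde g_k,r+\delta_k)$ belongs to $Z$ for large $k$, and that $z_k\to z$.

Since $g_k(a_k)<0\le g(a_k)$, the minimum in (3) for $x=a_k$ is attained at some $t>0$. For this $t$,

$$g_k(a_k-th_k)\le g(a_k-th_k)=g_k(a_k)+\eta t .$$

Hence, for large $k$, every $y'\in\Phi(z_k)$ satisfies

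$$y'(h_k)\ge-\eta-\delta_k\|h_k\|>-2\eta.$$

Because $\Phi$ has closed graph and $LB'$ is compact, the inequality $y'(h_k)>-2\eta$ holds for all $y'\in\Phi(w)$ with $w$ near $z_k$. So there are $w_k\in Z_0$ with $w_k\to z$ and $\phi(w_k)(h_k)>-2\eta$. But steadiness gives

$$\phi(w_k)(h_k)=\phi(w_k)(h)+\phi(w_k)(h_k-h)\to-3\eta ,$$

a contradiction. $\square$

Suitable functions $p$ come from a standard use of the drop theorem.

PROPOSITION 3. *Let $A$ be closed, let $x\in A$, and let $0<\rho<d(x+u,A)$. There are $\bar x\in A$ with $\|\bar x-x\|\le2\|u\|$ and a sublinear $p\le\|\cdot\|$ such that $p(a-\bar x)\ge0$ for all $a\in A$ near $\bar x$, and*

$$p(u)\le-\rho,\qquad p(x+u-\bar x)\le-\rho .$$

*Proof.* Put $y=x+u$ and $D=y+\rho B$, a ball at positive distance from $A$. The drop theorem [10] gives a point $\bar x\in A\cap\operatorname{co}(\{x\}\cup D)$ with $A\cap\operatorname{co}(\{\bar x\}\cup D)=\{\bar x\}$. Write $\bar x=x+s(u+\rho b)$ with $0\le s<1$ and $b\in B$. Since $\rho<\|u\|$, we have $\|\bar x-x\|\le2\|u\|$.

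Let $K$ be the set of positive multiples of points of $\operatorname{int}D-\bar x$. It is open and convex, and $a-\bar x\notin K$ for $a\in A$ near $\bar x$. It contains the open $\rho$-ball about $y-\bar x$. It also contains the open $\rho$-ball about $u$, because

$$(1-s)(u+\rho w)=y-\bar x+\rho(sb+(1-s)w).$$

Take $p(h)=\sup\{x'(h):\|x'\|=1,\ x'\le0\text{ on }K\}$. By separation $p\ge0$ outside $K$, and $p\le-\rho$ at the centres of the two balls. $\square$

## 4. The characterization

We first show that something like Borwein's example in $C[0,1]$ is present whenever $(M_\tau)$ fails.

PROPOSITION 4. *Suppose that $(M_\tau)$ fails. Then there is a continuous $V:X\to\mathbb R$ such that $-V$ has no $\tau$-subgradient anywhere. There is also a nonempty closed set $A\ne X$ such that $T_\tau(A,a)$ is dense in $X$ for every $a\in A$.*

*Proof.* Let $\phi:\mathbb N^{\mathbb N}\to B'$ be a nowhere $\tau$-steady field. The supremum of $\phi(z)(x)$ over $z$ need not be attained. We shall force attainment by subtracting weakly upper semicontinuous penalties.

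(i) *The penalties.* Let $(v_j)$ be dense in $X$, with $v_1=0$. For $n\ge0$ put $c_n=4^{-n}$, and let $Q_n$ be the absolutely convex hull of $\{0,v_1,\dots,v_n\}$. Let $q_n$ be the equivalent norm with unit ball $Q_n+c_nB$. Then $q_n(v_j)\le1$ for $n\ge j$.

For a word $s\in\mathbb N^n$, write $sk$ for $s$ followed by $k$, and put

$$G_s(x)=\sup\{\phi(z)(x):z\text{ extends }s\}.$$

These functions are 1-Lipschitz, and $G_s=\sup_kG_{sk}$. By Dini's theorem there are integers $m(s,1)<m(s,2)<\cdots$ such that $\max_{k\le m(s,j)}G_{sk}\ge G_s-c_n$ on the compact set $v_j+Q_n$. Define

$$\psi_{sk}(x)=5c_n\max\bigl(\{0\}\cup\{1-q_n(x-v_j):m(s,j)<k\}\bigr).$$

This function is weakly upper semicontinuous, takes values in $[0,5c_n]$, and is $5c_n$-Lipschitz for $q_n$. As $k\to\infty$ it increases pointwise to $5c_n$.

Given $x$, take the least $j$ with $q_n(x-v_j)<1$. Then $x$ is within $c_n$ of $v_j+Q_n$, so some $k\le m(s,j)$ satisfies

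$$G_{sk}(x)\ge G_s(x)-3c_n,\qquad\psi_{sk}(x)=0. \tag{4}$$

(ii) *Attainment.* Write $z|i$ for the initial segment of $z$ of length $i$. Put $\Psi_z=\sum_{i\ge1}\psi_{z|i}$ and, for $s\in\mathbb N^n$,

$$V_s(x)=\sup\Bigl\{\phi(z)(x)-\sum_{i>n}\psi_{z|i}(x):z\text{ extends }s\Bigr\},\qquad V=V_\emptyset .$$

By continuity $G_{z|i}(x)\to\phi(z)(x)$ as $i\to\infty$. Repeated use of (4) therefore gives

$$G_s-4c_n\le V_s\le G_s. \tag{5}$$

Moreover $V_s=\sup_k(V_{sk}-\psi_{sk})$. Given $x$, there are an index $k_0$ and a neighbourhood of $x$ on which $\psi_{sk}>9c_n/2$ for all $k\ge k_0$. For these $k$, (5) gives $V_{sk}-\psi_{sk}\le V_s-c_n/2$ on that neighbourhood. So the supremum over $k$ is locally a finite maximum.

By induction, for each $n$, $V$ is locally a finite maximum of functions $V_s-\sum_{1\le i\le n}\psi_{s|i}$ with $s\in\mathbb N^n$. By (5) it is locally within $4c_n$ of a continuous function. Hence $V$ is continuous. Choosing maximizing indices successively and using (5) again, we obtain for each $x$ a point $z$ with

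$$V(x)=\phi(z)(x)-\Psi_z(x).$$

(iii) *Tangents.* Fix such $x$ and $z$. Since $\phi$ is not steady at $z$, there are $z_k\to z$ and $h_k\to0\ (\tau)$ with $\phi(z_k)(h_k)\ge1$. Let $v$ be one of the $v_j$, and put

$$L=\sum_n5c_nq_n(v)<\infty,\qquad M=L+\|v\|+1.$$

Now $\Psi_{z_k}\to\Psi_z$ uniformly on $X$, and $\Psi_z$ is weakly upper semicontinuous. For each $t>0$ it follows that

$$\liminf_kV(x+t(v+Mh_k))\ge\phi(z)(x+tv)+tM-\Psi_z(x+tv)\ge V(x)+t .$$

By Remark 1 with $v=0$, $-V$ has no $\tau$-subgradient at $x$. In particular $V$ is not constant, so $A=\{V\ge c\}$ is nonempty and proper for some $c$. Remark 1 also shows that every $v_j$ is $\tau$-tangent to $A$ at every point of $A$. $\square$

THEOREM 1. *Let $X$ be a separable Banach space and $\tau$ a topology of the dual pair. The following are equivalent, where $A$ ranges over all nonempty closed subsets of $X$.*

(i) *$X$ has property $(M_\tau)$.*

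(ii) *If $A$ is $\tau$-pseudoconvex, then $A$ is convex.*

(iii) $\bigcap_{a\in A}(a+P_\tau(A,a))=\operatorname{star}A$.

(iv) *The points $a$ with $P_\tau(A,a)\ne X$ are dense in the boundary of $A$.*

(v) *If $\bar x\in A$ and $d(u,P_\tau(A,a_n))\to0$ for every sequence $a_n\to\bar x$ in $A$, then $u\in T_c(A,\bar x)$.*

(vi) *If $f$ is locally Lipschitz and $\bar x$ is a local solution of $(P)$, then there are $a_n\to\bar x$ in $A$ and $x_n'\in P_\tau(A,a_n)^+$ converging weak\* to a member of $\partial f(\bar x)$.*

(vii) *Every lower semicontinuous $f:X\to\mathbb R\cup\{\infty\}$ has $\tau$-subgradients on a dense subset of its domain.*

*Proof. Sufficiency of* (i). Clearly $q-a\in T_\tau(A,a)$ when $q\in\operatorname{star}A$ and $a\in A$. If $q\notin\operatorname{star}A$, we can write $q=x+\lambda u$ with $x\in A$, $x+u\notin A$ and $\lambda\ge1$. Take $\rho$, $\bar x$ and $p$ as in Proposition 3. Then

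$$p(q-\bar x)\le p(x+u-\bar x)+(\lambda-1)p(u)\le-\rho.$$

For small $\varepsilon$, the pair $a,x'$ of Proposition 2 satisfies $x'(q-a)<0$. This proves (iii), which implies (ii).

Whenever $x\in A$ and $0<\rho<d(x+u,A)$, the same two propositions give $a$ and $x'\in P_\tau(A,a)^+$ with $\|x'\|\le1+\varepsilon$ and $x'(u)\le-\rho+\varepsilon\|u\|$. Taking $\varepsilon$ small, we find $a\in A$ with

$$\|a-x\|\le3\|u\|,\qquad d(u,P_\tau(A,a))\ge\rho/2. \tag{6}$$

At a boundary point $x$ we may take $u$ arbitrarily small, which proves (iv). If $u\notin T_c(A,\bar x)$, there are $\rho>0$, $x_n\to\bar x$ in $A$ and $t_n\to0^+$ with $d(x_n+t_nu,A)>t_n\rho$. Applying (6) to $x_n$, $t_nu$ and $t_n\rho$ gives $a_n\to\bar x$ with $d(u,P_\tau(A,a_n))\ge\rho/2$. This proves (v).

For (vi), put $p_n(h)=\sup\{f^\circ(y;h):\|y-\bar x\|<1/n\}$. For large $n$ these are continuous sublinear functions, and they decrease to $f^\circ(\bar x;\cdot)$. The mean value theorem [9] gives

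$$p_n(x-\bar x)\ge f(x)-f(\bar x)\ge0$$

for $x\in A$ near $\bar x$. Apply Proposition 2 with $\varepsilon=1/n$ and take a weak\* convergent subsequence of the resulting functionals. Its limit is dominated by $f^\circ(\bar x;\cdot)$.

For (vii), Ekeland's principle gives a dense set of points $\bar x$ in the domain near which $f\ge f(\bar x)-L\|\cdot-\bar x\|$ for some $L$. By Proposition 1, $X\times\mathbb R$ satisfies (i) for the product of $\tau$ with the usual topology, since the scalar component of a field does not affect steadiness. Apply Proposition 2 to the epigraph of $f$ at $(\bar x,f(\bar x))$, with $p(h,r)=r+L\|h\|$ and $\varepsilon$ small. We obtain a nearby point $(a,s)$ and a functional $(y',\lambda)$, with $\lambda>0$, that is nonnegative on the tangent cone there. Then $(0,-1)$ is not tangent, so $s=f(a)$. If the lower limit in Definition 2, taken at $a$, is less than $r$, then $(h,r)$ is tangent and $y'(h)+\lambda r\ge0$. Thus $-y'/\lambda$ is a $\tau$-subgradient at $a$.

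*Necessity of* (i). If (i) fails, take $V$ and $A$ from Proposition 4. Then (iii), (iv) and (vii) fail at once. The set $A$ is $\tau$-pseudoconvex. It has no support point, so by the Bishop–Phelps theorem it is not convex, and (ii) fails.

Finally, take $\bar x$, $p$ and $u$ for this set from Proposition 3. Since $p(u)<0$, we have $u\notin T_c(A,\bar x)$, so (v) fails. The function $f=p(\cdot-\bar x)$ has a local minimum over $A$ at $\bar x$, and $0\notin\partial f(\bar x)$. Since every $P_\tau(A,a)^+$ is $\{0\}$, (vi) fails. $\square$

*Remark* 2. By [7], an equivalent weak Hadamard smooth norm gives (vii) for $\tau=\sigma$, and hence $(M_\sigma)$. The rest of the paper concerns the converse. From now on $\tau=\sigma$, and "steady" means $\sigma$-steady.

## 5. A dichotomy for norms

Let $\Delta=\{0,1\}^{\mathbb N}$ be the Cantor group. For a finite binary word $s$, let $[s]$ be the set of points of $\Delta$ extending $s$. Consider the statement

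$$(PS)\qquad\text{every uncountable coanalytic subset of }\Delta\text{ contains a Cantor set.}$$

We need the following theorem of Feng [13].

*Assume $(PS)$. Let $E$ be a coanalytic subset of a Polish space, carrying a symmetric, irreflexive relation that is open in $E\times E$. Then either $E$ is a countable union of sets containing no related pair, or $E$ contains a Cantor set any two distinct points of which are related.*

Feng works with sets of reals. The stated form follows because every Polish space is a continuous one-to-one image of a closed subset of the irrationals.

The relation used below comes from the study of cometrizable spaces by Gruenhage [14] and Todorčević [21]. Building a norm from distances to countably many convex sets is a familiar renorming device [11], [20].

THEOREM 2. *Assume $(PS)$. Every nonzero separable Banach space has exactly one of the following properties.*

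(a) *It has an equivalent weak Hadamard smooth norm.*

(b) *It has an equivalent norm that is nowhere weak Hadamard differentiable, and whose unit sphere $S$ satisfies $S-x\subset T_\sigma(S,x)$ for every $x\in S$.*

*Proof.* The two exclude each other by Remark 2 and Theorem 1.

Let $W$ be the set of weakly null sequences in $B$. Its complement in $B^{\mathbb N}$ is the projection of a Borel subset of $B^{\mathbb N}\times B'$, so $E=B'\times W$ is coanalytic. For $\varepsilon>0$, call $(x',h)$ and $(y',g)$ *$\varepsilon$-related* if

$$\sup_k|(x'-y')(h_k)|>\varepsilon\quad\text{or}\quad\sup_k|(x'-y')(g_k)|>\varepsilon .$$

This relation is open, symmetric and irreflexive.

*Case* 1: *the first alternative of Feng's theorem holds for every $\varepsilon=1/m$.* Project all the resulting nonempty pieces to $B'$, and enumerate their weak\* closed convex hulls as $N_1,N_2,\dots$. For every $(x',h)\in E$ and every $m$ there is then an $n$ with

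$$x'\in N_n,\qquad|(y'-x')(h_k)|\le1/m\quad(y'\in N_n,\ k\in\mathbb N). \tag{7}$$

Let $(u_n)$ be dense in $B$ and put

$$\Theta(x')=\|x'\|+\sum_n2^{-n-2}\bigl[d(x',N_n)+d(-x',N_n)+x'(u_n)^2\bigr].$$

This function is even, strictly convex and norm continuous, and $\Theta(0)\le1/2$. Each of its terms is weak\* lower semicontinuous. Hence $\{\Theta\le1\}$ is the dual ball of an equivalent norm $|\cdot|$. This ball is strictly convex, and its boundary is $\{\Theta=1\}$.

Suppose that $x_k'\to x'$ weak\* within $\{\Theta=1\}$. Each term of $\Theta$ then converges to its value at $x'$, because both that term and the sum of the others are lower semicontinuous. In particular $d(x_k',N_n)\to0$ whenever $x'\in N_n$. By (7),

$$x_k'(h_k)\to0\quad\text{for every weakly null sequence }(h_k). \tag{8}$$

Now let $x\ne0$, $t_k\to0^+$, and $h_k\to h$ weakly. Let $x'$ and $x_k'$ be subgradients of $|\cdot|$ at $x$ and $x+t_kh_k$. By strict convexity $x'$ is unique, so $x_k'\to x'$ weak\*. We have

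$$x'(h_k)\le\frac{|x+t_kh_k|-|x|}{t_k}\le x_k'(h_k),$$

and by (8) both outer terms tend to $x'(h)$. Thus (a) holds.

*Case* 2: *the second alternative holds for some $\varepsilon$.* There is then a continuous map $\alpha\mapsto(\phi(\alpha),h^\alpha)$ from $\Delta$ to $E$ taking distinct points to $\varepsilon$-related points. Let $D$ be the set of $\alpha$ having an initial segment $s$ such that

$$\sup_k|(\phi(\beta)-\phi(\alpha))(h_k^\alpha)|\le\varepsilon\quad\text{for all }\beta\in[s].$$

No word $s$ serves two different points, so $D$ is countable.

If $\alpha\notin D$, there are $\beta_j\to\alpha$ and indices $k_j$ with $|(\phi(\beta_j)-\phi(\alpha))(h^\alpha_{k_j})|>\varepsilon$. Weak\* continuity forces $k_j\to\infty$. So $w_j=h^\alpha_{k_j}$ is a weakly null sequence in $B$, and

$$\liminf_j|\phi(\beta_j)(w_j)|\ge\varepsilon. \tag{9}$$

To deal with $D$, choose $\gamma\in\Delta\setminus(D+D)$ and put

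$$\phi_\lambda(\alpha)=\phi(\alpha)+\lambda\phi(\alpha+\gamma),\qquad0<\lambda<\varepsilon .$$

By (9), $\phi_\lambda$ is not steady at any $\alpha\notin D$. If $\alpha\in D$, then $\alpha+\gamma\notin D$, so $\phi(\cdot+\gamma)$ is not steady at $\alpha$. The fields steady at $\alpha$ form a vector space, so at most one $\phi_\lambda$ is steady there. Avoiding countably many values, we fix $\lambda$ with $\phi_\lambda$ nowhere steady. Define

$$|x|=\|x\|+\max_{\alpha\in\Delta}|\phi_\lambda(\alpha)(x)|.$$

Given $x$, choose $\alpha$ and a sign $\kappa$ for which $\kappa\phi_\lambda(\alpha)(x)$ equals this maximum. There are $\beta_k\to\alpha$ and a weakly null sequence $(h_k)$ with $\kappa\phi_\lambda(\beta_k)(h_k)\ge1$. Since $\|\cdot\|$ is weakly lower semicontinuous,

$$\liminf_k|x+th_k|\ge|x|+t\qquad(t>0). \tag{10}$$

By Remark 1 the norm is not weak Hadamard differentiable at $x$.

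Let $x,y\in S$ and $v=y-x$, so that $|v|\le2$. For each $m$ we have $|x+v/m|\le1$, while (10) gives $k_m\ge m$ with $|x+(v+3h_{k_m})/m|>1$. Hence

$$x+(v+\mu_mh_{k_m})/m\in S$$

for some $\mu_m\in[0,3]$. Thus $v\in T_\sigma(S,x)$, and (b) holds. $\square$

## 6. The necessity of the perfect set hypothesis

Avilés, Plebanek and Rodríguez [1] used analytic determinacy to classify lattices of weakly compact sets, and constructed an exceptional unconditional basis from a coanalytic set of cardinality $\aleph_1$. We too code a coanalytic set into an unconditional basis. We must control every weakly null sequence of the space, and for this reason the coding is iterated.

THEOREM 3. *If $(PS)$ fails, there is a Banach space $X$ with an unconditional basis such that:*

(i) *every field on a Polish space is steady on a residual set, so that $(M_\sigma)$ holds;*

(ii) *every continuous convex function on $X$ is weak Hadamard differentiable on a residual set;*

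(iii) *$X$ has no equivalent weak Hadamard smooth norm.*

For the proof, fix an uncountable coanalytic set $C\subset\Delta$ containing no Cantor set. By (D3), **every analytic subset of $C$ is countable**.

Let $I$ be the space of strictly increasing sequences in $\mathbb N$, which is homeomorphic to $\mathbb N^{\mathbb N}$. Choose a closed subset of $\Delta\times I$ whose projection is $\Delta\setminus C$, and let $Q$ be its closure in the compact space $\Delta\times(\mathbb N\cup\{\infty\})^{\mathbb N}$. If $(\alpha,n)\in Q$, then $n$ is nondecreasing and $n_i\ge i$. If all the $n_i$ are finite, then $(\alpha,n)$ lies in the original closed set. Therefore

$$(\alpha,n)\in Q,\ \alpha\in C\quad\Longrightarrow\quad n_i=\infty\text{ for all large }i. \tag{11}$$

We interpret $[\alpha|\infty]$ as $\{\alpha\}$.

For a closed, possibly empty, set $F\subset\Delta$, let $\hat F$ be the set of words $s$ such that $[s]$ meets $F$. Pointwise convergence of the indicators of the sets $\hat F$ defines the usual compact metrizable topology on the closed sets.

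Let $\mathcal F_1$ consist of the sets with at most one point. Let $\mathcal F_{d+1}$ consist of all closed subsets of sets of the form

$$\{\alpha\}\cup\bigcup_{i\ge1}\bigl(F_i\cap[\alpha|n_i]\bigr),\qquad(\alpha,n)\in Q,\quad F_i\in\mathcal F_d. \tag{12}$$

The sets (12) are themselves closed, since $n_i\ge i$.

PROPOSITION 5. *Each $\mathcal F_d$ is compact. Its members are countable and have no accumulation point in $C$.*

*Proof.* We use induction on $d$; the case $d=1$ is clear. Countability of (12) is immediate. Let $c\in C$. If $c\ne\alpha$, some neighbourhood of $c$ meets only finitely many of the sets $[\alpha|n_i]$. If $c=\alpha$, all but finitely many of them equal $\{c\}$, by (11). In either case the inductive hypothesis shows that (12) does not accumulate at $c$.

Suppose that $F^k\in\mathcal F_{d+1}$ and $F^k\to F$. We may assume that the corresponding data $\alpha^k,n^k,F_i^k$ converge to $\alpha,n,F_i$. Let $\beta\in F\setminus\{\alpha\}$, say $\beta|m\ne\alpha|m$, and take $\beta^k\in F^k$ tending to $\beta$. For large $k$ we have $\beta^k\in F_i^k\cap[\alpha^k|n_i^k]$ for some $i\le n_i^k<m$. One value of $i$ occurs infinitely often, and for it $\beta\in F_i\cap[\alpha|n_i]$. So $F$ is contained in (12). $\square$

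For a finitely supported real function $x$ on the binary words, put

$$\ell(x,F)=\sum_{s\in\hat F}|x(s)|,\qquad\|x\|_d=\max_{F\in\mathcal F_d}\ell(x,F),\qquad\|x\|=\sum_{d\ge1}2^{-d}\|x\|_d .$$

Let $X$ be the completion. The unit vectors $e_s$ form an unconditional basis, with $1/2\le\|e_s\|\le1$. For any sets $F_d\in\mathcal F_d$ and any signs $\kappa_s$, the functional

$$x\mapsto\sum_d2^{-d}\sum_{s\in\hat F_d}\kappa_sx(s) \tag{13}$$

belongs to $B'$.

Let $H$ be the set of pairs $(x',\nu)$, where $x'\in B'$ and $\nu=(\nu_d)$ is a sequence of Borel probability measures on the spaces $\mathcal F_d$, such that

$$|x'(e_s)|\le\sum_d2^{-d}\nu_d\{F:s\in\hat F\}\quad\text{for all }s. \tag{14}$$

The set $H$ is convex, and compact for the weak\* topologies. Its projection to $B'$ contains the functionals (13), which norm $X$. By separation, **the projection is all of $B'$**.

By a *block sequence* we shall mean a weakly null sequence whose terms have finite, pairwise disjoint supports. For a block sequence $(h_k)$, the signs in (13) can be matched to all the $h_k$ simultaneously. Hence $\sum_d2^{-d}\ell(h_k,F_d)\to0$ for every choice of $F_d\in\mathcal F_d$. It follows that

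$$\ell(h_k,F)\to0\qquad(F\in\mathcal F_d,\ d\ge1), \tag{15}$$

$$\lim_{m\to\infty}\ \sup_k\sum_{d>m}2^{-d}\|h_k\|_d=0. \tag{16}$$

Indeed, if (16) failed, there would be $\varepsilon>0$, increasing indices $k_j$ and disjoint finite intervals $I_j$ with $\sum_{d\in I_j}2^{-d}\|h_{k_j}\|_d>\varepsilon$. Choosing $F_d$ to attain $\|h_{k_j}\|_d$ for $d\in I_j$ would give a contradiction.

PROPOSITION 6. *Fix $d$. Let $z\mapsto\nu_z$ be a weak\* continuous map from a Polish space $Z$ to the probability measures on $\mathcal F_d$. For all $z$ in a residual set,*

$$\int\ell(h_k,F)\,d\nu_{z_k}(F)\to0$$

*whenever $z_k\to z$ and $(h_k)$ is a block sequence.*

*Proof.* (i) *Choice of the residual set.* For $c\in C$, let $O_{c,m}$ be the open set of those $F\in\mathcal F_d$ that meet $[c|m]\setminus\{c\}$. By Proposition 5 these sets decrease to $\emptyset$ as $m\to\infty$. We show that, for all $z$ in a residual set,

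$$\lim_{m\to\infty}\limsup_k\nu_{z_k}(O_{c,m})=0\quad\text{whenever }c\in C\text{ and }z_k\to z. \tag{17}$$

The function $\omega(z,\alpha)=\nu_z\{F:\alpha\in F\}$ is the decreasing limit of the continuous functions $\omega_m(z,\alpha)=\nu_z\{F:\alpha|m\in\hat F\}$, so it is Borel. By (D2), the closed set $\{(F,\alpha):\alpha\in F\}$ is covered by the graphs of countably many Borel maps $\mathcal F_d\to\Delta$. If $\omega(z,\alpha)>0$, then $\alpha$ is an atom of the image of $\nu_z$ under one of them. So $\{\omega>0\}$ has countable vertical sections. By (D2) again, it is covered by the graphs of Borel maps $\beta_j:Z\to\Delta$.

Each $\beta_j^{-1}(C)$ is coanalytic, and so is the union of a $G_\delta$ set $Y_j$ and a meagre set. The set $C_0=\bigcup_j\beta_j(Y_j)$ is an analytic subset of $C$, and hence is countable. Thus, for $z$ outside a meagre set,

$$\omega(z,c)=0\quad\text{for all } c\in C\setminus C_0.$$

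For these $c$, (17) follows from $\nu_y(O_{c,m})\le\omega_m(y,c)$ and the continuity of $\omega_m$.

The countably many functions $y\mapsto\nu_y(O_{c,m})$ with $c\in C_0$ are lower semicontinuous. They are therefore all continuous at each point of a residual set. At such points (17) holds for $c\in C_0$ as well.

(ii) *The estimate.* Let $z$ satisfy (17), let $z_k\to z$, and let $(h_k)$ be a block sequence. We may assume that $\|h_k\|_d\le1$. Write $R_sx$ for the restriction of $x$ to the words extending $s$, and put

$$\theta(s)=\limsup_k\|R_sh_k\|_d,\qquad\eta(s)=\limsup_k\int\ell(R_sh_k,F)\,d\nu_{z_k}(F).$$

Both quantities are nonincreasing as $s$ is extended.

Let $c\in C$. If $F\notin O_{c,m}$, then $\ell(R_{c|m}h_k,F)\le\ell(h_k,\{c\})$. So (15) and (17) give

$$\eta(c|m)\to0\qquad(c\in C). \tag{18}$$

We claim also that

$$\theta(\alpha|m)\to0\qquad(\alpha\notin C). \tag{19}$$

Suppose that $\alpha\notin C$ and $\theta(\alpha|m)>\varepsilon>0$ for all $m$. Take $n\in I$ with $(\alpha,n)\in Q$. There are increasing indices $k_i$ and sets $F_i\in\mathcal F_d$ with $\ell(R_{\alpha|n_i}h_{k_i},F_i)>\varepsilon$. The corresponding set $F$ in (12) belongs to $\mathcal F_{d+1}$ and satisfies $\ell(h_{k_i},F)>\varepsilon$ for all $i$. This contradicts (15).

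By (19), $D=\{\alpha:\inf_m\theta(\alpha|m)>0\}$ is a Borel subset of $C$, and so is countable. Fix $\varepsilon>0$. By (18) we can cover $D$ by cylinders $[s_j]$ with $\sum_j\eta(s_j)<\varepsilon$.

Each $F\in\mathcal F_d$ is countable, so $F\setminus D$ can be covered by cylinders whose $\theta$-values have sum less than $\varepsilon$. By compactness, $F$ is covered by finitely many of the $[s_j]$ together with a finite family $\{[s]:s\in S\}$ satisfying $\sum_{s\in S}\theta(s)<\varepsilon$. The same cover serves for all sets near $F$. Since $\mathcal F_d$ is compact, finitely many families $S$ and one finite set $J$ of indices $j$ suffice for all its members.

For large $k$ we have $\sum_{s\in S}\|R_sh_k\|_d<\varepsilon$ for each of these families. Also, for large $k$, every word in the support of $h_k$ is longer than all the words used in the covers. Such a word, if it belongs to $\hat F$, extends one of the words in the cover of $F$. Thus

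$$\ell(h_k,F)\le\varepsilon+\sum_{j\in J}\ell(R_{s_j}h_k,F)\qquad(F\in\mathcal F_d).$$

Integration gives $\limsup_k\int\ell(h_k,F)\,d\nu_{z_k}(F)\le2\varepsilon$. $\square$

*Proof of Theorem* 3. (i) Let $\phi$ be a field on a Polish space $Z$. We may assume that it takes values in $B'$. By (D1) there are a dense $G_\delta$ set $Z_0$ and a continuous map $z\mapsto(\nu_{d,z})_d$ on $Z_0$ with $(\phi(z),(\nu_{d,z})_d)\in H$. Let $z$ belong to the residual subset of $Z_0$ on which Proposition 6 holds for every $d$.

If $z_k\to z$ in $Z_0$ and $(h_k)$ is a block sequence, then (14) gives

$$|\phi(z_k)(h_k)|\le\sum_d2^{-d}\int\ell(h_k,F)\,d\nu_{d,z_k}(F).$$

Each term tends to zero, and by (16) the tails are uniformly small. So $\phi(z_k)(h_k)\to0$. Every weakly null sequence has a subsequence that differs from a block sequence by a norm null sequence. Hence $\phi|Z_0$ is steady at $z$, and Proposition 1(i) completes the proof.

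(ii) Let $f$ be continuous and convex. It suffices to work in an open ball on which $f$ is Lipschitz. By Mazur's theorem, the points of Gateaux differentiability form a dense $G_\delta$ subset $Z$ of this ball, and $f'$ is a field on $Z$. By (i), it is steady at all $x$ in a residual set.

For such an $x$, let $t_k\to0^+$ and $h_k\to h$ weakly. Changing $(h_k)$ by a norm null sequence does not affect the limit of the difference quotients, so we may assume that $x_k=x+t_kh_k\in Z$. Then

$$f'(x)(h_k)\le\frac{f(x_k)-f(x)}{t_k}\le f'(x_k)(h_k),$$

and both outer terms tend to $f'(x)(h)$.

(iii) Suppose that $f$ is the square of an equivalent weak Hadamard smooth norm. Then $f$ is weak Hadamard differentiable everywhere. By the Bishop–Phelps theorem, $f'$ has norm dense range. For $c\in C$, let $b_c\in X'$ be given by $b_c(x)=\sum_mx(c|m)$, and choose $x_c$ with $\|f'(x_c)-b_c\|<1/2$.

The uncountable set $\{(c,x_c):c\in C\}$ in the separable metric space $\Delta\times X$ has a nonisolated point. So there are $c\in C$ and $c_k\in C\setminus\{c\}$ with $c_k\to c$ and $x_{c_k}\to x_c$. Let $s_k$ be the shortest initial segment of $c_k$ that is not an initial segment of $c$. By Proposition 5, a given $F\in\mathcal F_d$ meets $[s_k]$ for only finitely many $k$. Hence (14) and dominated convergence show that $e_{s_k}\to0$ weakly.

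But $f'(x_{c_k})(e_{s_k})\ge1/2$, so by convexity

$$f(x_{c_k}+te_{s_k})\ge f(x_{c_k})+t/2\qquad(t>0).$$

Since $f$ is Lipschitz on bounded sets, $\liminf_kf(x_c+te_{s_k})\ge f(x_c)+t/2$ for every $t>0$. By Remark 1 this contradicts differentiability at $x_c$. $\square$

THEOREM 4. *The following statements are equivalent in ZFC.*

(i) *$(PS)$ holds.*

(ii) *Every separable Banach space has an equivalent norm that is either weak Hadamard smooth or nowhere weak Hadamard differentiable.*

(iii) *Every separable Banach space in which all closed weakly pseudoconvex sets are convex has an equivalent weak Hadamard smooth norm.*

(iv) *Every separable Banach space on which all continuous convex functions are weak Hadamard differentiable on residual sets has an equivalent weak Hadamard smooth norm.*

*Proof.* Under (i), Theorem 2 gives (ii). It also gives (iii) and (iv), because its alternative (b) is incompatible with their hypotheses. If (i) fails, the space of Theorem 3 violates (ii) and (iv), and by Theorem 1 it violates (iii). $\square$

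*Remarks.* (i) By results of Gödel, Specker and Solovay [16, §§11–14], $(PS)$ fails if $V=L$, holds if there is a measurable cardinal, and is equiconsistent with the existence of an inaccessible cardinal. The same is therefore true of statements (ii)–(iv) of Theorem 4. If an inaccessible cardinal is consistent, ZFC cannot decide whether the conditions of Theorem 1 for $\tau=\sigma$ always force a weak Hadamard smooth norm.

(ii) Nonseparable spaces are not treated here. We also do not know whether ZFC proves that a separable space has $(M_\sigma)$ as soon as each continuous convex function has a point of weak Hadamard differentiability. Under $(PS)$ this follows from Theorem 2 and Remark 2.
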